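\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{The sharp order of smoothness of decoupling fields of fully coupled FBSDEs}
\author{Claude}
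\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how smooth the decoupling field of a fully coupled FBSDE is when the coefficients are smooth in the state variables, with bounded derivatives, and only measurable in $(t,\omega)$. Suppose that a decoupling field with Lipschitz constant $\ell$ exists. Let $L_\sigma$ be the Lipschitz constant of the diffusion in $Z$, and let $k=\ell L_\sigma<1$. If the coefficients are affine in $Z$, the field is of class $C^r$ for every $r<1/k$, on any time horizon. For $r<2$ only the diffusion has to be affine. Beyond $1/k$ no regularity survives. Every map of $\R^n$ into itself with Lipschitz constant less than $k$ and bounded derivatives up to some H\"older order $r>1/k$ is the time-zero decoupling field of one fixed linear system with $L_\sigma=1$, for a suitable real analytic, $k$-Lipschitz random terminal function. For this system the order $1/k$ itself holds when it is not an integer. Examples show that the affinity assumptions cannot be dropped. For linear convex control problems with quadratic control cost and $K^{-1}I\le DR^{-1}D^\top\le KI$, the critical order of smoothness of the value function is $2K/(K-1)$.
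\end{abstract}

\section{Introduction}

The $L^2$ theory of fully coupled forward-backward stochastic differential equations (FBSDEs) rests on three techniques. Antonelli \cite{An} used a contraction on short intervals. Hu and Peng \cite{HP} and Peng and Wu \cite{PW} used continuation under monotonicity conditions. Ma, Protter and Yong \cite{MPY}, Delarue \cite{De} and Ma, Wu, Zhang and Zhang \cite{MWZZ} looked for a decoupling field, that is, a function $u$ with $Y_t=u(t,X_t)$. In the Four Step Scheme $u$ solves a second order equation, and in optimal control it is the gradient of the value function. Both uses call for derivatives of $u$.

For random coefficients these derivatives are poorly understood. Ma, Yin and Zhang \cite{MYZ} related $u$ to Sobolev solutions of a backward SPDE. Fromm and Imkeller \cite{FI} allowed the diffusion to depend on $Z$, with Lipschitz constant $L_\sigma$. They constructed $\ell$-Lipschitz decoupling fields in the regime $\ell L_\sigma<1$ and proved weak differentiability of the solutions. On the control side, Kramkov and S\^irbu \cite{KS} obtained two derivatives of the value function of optimal investment, and Li and Yu \cite{LY} obtained classical solutions of the deterministic HJB equation of a linear convex problem.

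Higher derivatives involve powers of the first variation, so they need $L^p$ estimates with $p>2$. Yong \cite{Y20} asked whether $L^2$-solutions have this extra integrability; see also \cite{XY,HL}. Meng and Yang \cite{MY} observed that conditional $L^2$ estimates make $Y$ a Lipschitz function of $X$. They used this to join local $L^p$ estimates into global ones, for $L_\sigma$ small in terms of $p$. For a fixed $L_\sigma>0$, such an argument reaches only a bounded range of exponents. One may ask whether this limitation belongs to the method, or whether it is visible in the decoupling field itself. We show that it is visible, and we find the exact point where smoothness ends.

Write $k=\ell L_\sigma$. Our results are the following.

i). If an $\ell$-Lipschitz decoupling field exists and the coefficients are $C^r$ and affine in $Z$, then the field is $C^r$ whenever $r<1/k$. For $r<2$ only the diffusion has to be affine (Theorem \ref{th:reg}). For any size of $L_\sigma$, $L^2$ well-posedness with source terms still gives some order $r>1$ under the latter assumption (Theorem \ref{th:L2}).

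ii). Above $1/k$ the field is arbitrary. Every $C^r$ map $\R^n\to\R^n$ with $r>1/k$, bounded derivatives and Lipschitz constant less than $k$ is the time-zero field of one fixed linear system with an analytic terminal function (Theorem \ref{th:flex}). In particular, for $k>1/2$ the field can be nowhere twice differentiable.

iii). For linear convex control problems with quadratic control cost and $K^{-1}I\le DR^{-1}D^\top\le KI$, smooth costs give a value function that is smooth of every order below $2K/(K-1)$. Above this order, any uniformly convex function with bounded derivatives of order two and higher is a value function with analytic costs (Theorem \ref{th:control} and Corollary \ref{co:control}).

iv). For driftless systems whose diffusion is linear in $Z$, the order $1/k$ holds at time zero if it is not an integer (Theorem \ref{th:end}). Without affinity in $Z$, the H\"older order can drop to $1$ through the diffusion and to $2$ through the generator, however small $k$ is (Theorem \ref{th:nonaff}).

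To our knowledge, neither the threshold in i) nor the realization theorem in ii) was known. Several ingredients come from elsewhere. The patching over short intervals follows \cite{MY}. The $L^q$ estimates of Section \ref{ss:Lq} are only tools, and follow quickly from theorems of Burkholder and Shneiberg. Their range $1+k<q<1+1/k$ is the critical interval for Beltrami operators \cite{AIS}. Trading regularity against a scale of Banach spaces is familiar from center manifold theory \cite{VG}, and Theorem \ref{th:L2} is analogous to the use of the Meyers estimate for homogenized Lagrangians in \cite[Proposition 2.5]{AFK}. The linear skeleton of the construction in ii) is Burkholder's extremal martingale \cite{B84}, which is closely related to staircase laminates \cite{Fa}. We use it as a renormalization scheme acting on nonlinear maps.

Section \ref{sec:2} proves the regularity theorems and Section \ref{sec:3} applies them to control. Section \ref{sec:4} contains the realization theorem. Section \ref{sec:5} treats the endpoint and the non-affine case, and Section \ref{sec:6} concludes.

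\section{Main results}\label{sec:2}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$, and put $E_t=E[\,\cdot\mid\cF_t]$. For $\Theta=(X,Y,Z)$ with values in $\R^n\times\R^m\times\R^{m\times d}$, consider
\begin{equation}\label{fbsde}
\left\{
\begin{array}{l}
\dd X_s=b(s,\Theta_s)\dd s+\sigma(s,\Theta_s)\dd W_s,\\
\dd Y_s=-f(s,\Theta_s)\dd s+Z_s\dd W_s,\qquad s\in[t,T],\\
X_t=\xi,\qquad Y_T=\Phi(X_T).
\end{array}\right.
\end{equation}
The values of $Z$ and $\sigma$ carry the Euclidean norm.

H\"older orders are always non-integers, written $r=\nu+\alpha$ with an integer $\nu\ge1$ and $0<\alpha<1$. A map $\phi$ is in $\cC^r$ if $\partial\phi,\dots,\partial^\nu\phi$ are bounded and the H\"older seminorm $[\partial^\nu\phi]_\alpha$ is finite. Thus $\phi$ itself may grow linearly. A family of maps, for instance one indexed by $(s,\omega)$, is \emph{uniformly $\cC^r$} if these bounds are common to the family. It is \emph{uniformly analytic} if $|\phi(0)|\le C$ and $|\partial^i\phi|\le C^i\,i!$ for all $i\ge1$, with a common $C$. Both properties are preserved by composition and by inversion of uniformly bi-Lipschitz bijections.

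\begin{description}
\item[$(\mathbf{H2.1})$] The coefficients $b,\sigma,f$ are progressively measurable and $\Phi$ is $\cF_T$-measurable. All four are bounded by $L$ at the origin and $L$-Lipschitz in the state variables, and $\sigma$ is $L_\sigma$-Lipschitz in $z$.
\item[$(\mathbf{H2.2})_r$] $\Phi$ is uniformly $\cC^r$, and $\sigma(s,x,y,z)=\sigma_0(s,x,y)+D_sz$, where $\sigma_0$ is uniformly $\cC^r$ and $D_s$ is a bounded random linear map. If $r<2$, then $b$ and $f$ are uniformly $\cC^r$ in $(x,y,z)$. If $r>2$, they have the same form as $\sigma$.
\end{description}

A \emph{decoupling field with constant $\ell$} is a family of $\cF_t$-measurable, $\ell$-Lipschitz maps $u(t,\cdot)$, uniformly bounded at $0$, with $u(T,\cdot)=\Phi$ and the following property. For all $t$ and $x$, system (\ref{fbsde}) with $\xi=x$ has an $L^2$-solution such that $Y_s=u(s,X_s)$ a.s.\ for each $s\in[t,T]$.

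We use three classical results.

\begin{lemma}[\cite{B84,B91,Wa}]\label{le:burk}
Let $M,N$ be continuous martingales in Euclidean spaces such that $|M_0|\le|N_0|$ and $\langle N\rangle-\langle M\rangle$ is nondecreasing. Then, for $1<q<\infty$,
$$\|M_T\|_{L^q}\le\max\{q-1,(q-1)^{-1}\}\,\|N_T\|_{L^q}.$$
\end{lemma}

\begin{lemma}[\cite{Sh}; see the appendix of \cite{ABES}]\label{le:shn}
Suppose that a linear operator has norm at most $M_0$ on both spaces of a complex interpolation couple $(E_0,E_1)$, and has an inverse of norm at most $M$ on $[E_0,E_1]_{1/2}$. Then it has an inverse of norm at most $M'$ on $[E_0,E_1]_\vartheta$ for $|\vartheta-1/2|\le\varepsilon$, where $\varepsilon>0$ and $M'$ depend only on $M_0$ and $M$.
\end{lemma}

\begin{lemma}[see \cite{Tr}]\label{le:diff}
If $\phi$ is Lipschitz and its finite differences satisfy $|\Delta_h^{\nu+1}\phi(x)|\le C_0|h|^r$ for all $x$ and $h$, then $\phi\in\cC^r$, with bounds controlled by $C_0+\Lip\,\phi$.
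\end{lemma}

The last lemma is usually stated for bounded maps. It applies here after subtracting a mollification of $\phi$.

\subsection{$L^q$ estimations}\label{ss:Lq}

Fix $t$. For $1<q<\infty$, let $\cD_q$ be the space of data $\bg=(\xi,\beta,\varsigma,\varphi,\eta)$, where $\xi$ is $\cF_t$-measurable, $\eta$ is $\cF_T$-measurable and the other entries are progressively measurable. Its norm is
$$\|\bg\|_q=\Big\||\xi|+\int_t^T(|\beta|+|\varphi|)\dd s+\Big(\int_t^T|\varsigma|^2\dd s\Big)^{1/2}+|\eta|\Big\|_{L^q}.$$
Define $\cS\bg=\Theta$ by
$$X_s=\xi+\int_t^s\beta\,\dd\tau+\int_t^s\varsigma\,\dd W,\qquad Y_s=\eta+\int_s^T\varphi\,\dd\tau-\int_s^TZ\,\dd W.$$
Let $\|\Theta\|_q$ be the $L^q$ norm of $\sup|X|+\sup|Y|+(\int_t^T|Z|^2\dd s)^{1/2}$, so that $\|\cS\bg\|_q\le C\|\bg\|_q$. Put
$$\cN(\Theta)=\big(0,b(\cdot,\Theta),\sigma(\cdot,\Theta),f(\cdot,\Theta),\Phi(X_T)\big),\qquad \cA=I-\cN\cS .$$
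The map $\cA$ is Lipschitz on every $\cD_q$. The equation $\cA(\bg)=\bh$ says that $\cS\bg$ solves (\ref{fbsde}), with the first entry of $\bh$ as initial value and the other entries added to $b,\sigma,f,\Phi$. We call (\ref{fbsde}) \emph{well-posed in $L^q$ with constant $M$} if $\cA$ is a bijection of $\cD_q$ with an $M$-Lipschitz inverse. The same notation is used on subintervals.

All these maps commute with pasting along events of $\cF_t$. Hence their Lipschitz estimates also hold a.s.\ for the conditional norms $\|\cdot\|_{q,t}$, in which $E_t$ replaces $E$. In particular, for a well-posed system, $u(t,x)=Y_t^{t,x}$ has a Lipschitz version that is bounded at $0$, and $Y_t^{t,\xi}=u(t,\xi)$. If the system is well-posed in $L^2$ on every $[t,T]$ with a common constant, this $u$ is a decoupling field. This is the observation on which \cite{MY} is based.

\begin{lemma}\label{le:short}
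Assume $(\mathbf{H2.1})$, let the terminal function be $\ell$-Lipschitz, and let $r>1$ satisfy $r\ell L_\sigma<1$. There are $\delta>0$ and $M$, depending only on $r,\ell,L,L_\sigma$ and the dimensions, such that on intervals of length at most $\delta$ the system is well-posed in $L^q$ with constant $M$ for all $q\in[1+1/r,1+r]$. If $b=f=0$ and $\sigma=D_sz$, the length is unrestricted.
\end{lemma}

\noindent\textbf{Proof}: Work on $[t,T]$ with $T-t\le\delta\le1$. Let hats denote differences between two solutions of $\cA(\bg)=\bh$, and put $e=\|\hat\bh\|_q+\sqrt\delta\,\|\hat\Theta\|_q$. The martingale $N_s=\hat Y_t+\int_t^s\hat Z\,\dd W$ satisfies
$$\|N_T\|_{L^q}\le\ell\|\hat X_T\|_{L^q}+Ce.$$
Split the difference of the diffusion coefficients as $\sigma_1+\sigma_2$, with $|\sigma_1|\le L_\sigma|\hat Z|$ and $|\sigma_2|\le C(|\hat X|+|\hat Y|)$. In the stated range the constant of Lemma \ref{le:burk} is at most $r$. Applying that lemma to $\int_t^\cdot\sigma_1\dd W$ and $L_\sigma N$ gives
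$$\|\hat X_T\|_{L^q}\le rL_\sigma\|N_T\|_{L^q}+Ce\le r\ell L_\sigma\|\hat X_T\|_{L^q}+Ce.$$
Thus $\|N_T\|_{L^q}\le Ce$, and the Burkholder--Davis--Gundy inequalities give $\|\hat\Theta\|_q\le Ce$. For small $\delta$ we obtain $\|\hat\Theta\|_q\le C\|\hat\bh\|_q$, and hence $\|\hat\bg\|_q\le M\|\hat\bh\|_q$. In the driftless case no term containing $\delta$ occurs.

The same estimate holds for $\cA_\lambda=I-\lambda\cN\cS$, $0\le\lambda\le1$. If $\cA_\lambda$ is onto, so is $\cA_{\lambda'}$ for $\lambda'$ within a fixed distance of $\lambda$, because $\bg\mapsto\cA_\lambda^{-1}(\bh+(\lambda'-\lambda)\cN\cS\bg)$ is a contraction. Since $\cA_0=I$, the map $\cA$ is onto. $\qquad\Box$

\medskip
For $C^1$ coefficients, put $\cA'(\bg)=I-\cN'\cS$, where $\cN'$ is multiplication by the Jacobians of the coefficients along $\cS\bg$. By dominated convergence, this is the G\^ateaux derivative of $\cA$.

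\begin{lemma}\label{le:lin}
Assume $(\mathbf{H2.1})$ with $C^1$ coefficients, and well-posedness in $L^q$ with constant $M$. For every $\bg\in\cD_q$, the operator $\cA'(\bg)$ has an inverse of norm at most $M$ on $\cD_q$. This inverse is the G\^ateaux derivative of $\cA^{-1}$ at $\cA(\bg)$.
\end{lemma}

\noindent\textbf{Proof}: Difference quotients give $\|\bw\|_q\le M\|\cA'(\bg)\bw\|_q$. Given $\bh$, the quotients $\bw_\varepsilon=\varepsilon^{-1}[\cA^{-1}(\cA(\bg)+\varepsilon\bh)-\bg]$ are bounded in $\cD_q$. They satisfy $\bw_\varepsilon=\bh+\cN'_\varepsilon\cS\bw_\varepsilon$, where the averaged Jacobians $\cN'_\varepsilon$ converge to $\cN'$ boundedly and in measure.

Thus $\bw_\varepsilon-\bh$ is bounded in the reflexive space obtained from $\cD_q$ by measuring the drifts in $L^2(\dd s)$. So $\bw_\varepsilon$ has a weak limit point $\bw$. By H\"older's inequality, each entry of $(\cN'_\varepsilon-\cN')\cS\bw_\varepsilon$ tends to $0$ in $L^1$. Hence $\cA'(\bg)\bw=\bh$. Finally, $\cA(\bg+\varepsilon\bw)=\cA(\bg)+\varepsilon\bh+o(\varepsilon)$ and $\cA^{-1}$ is Lipschitz, which gives the last assertion. $\qquad\Box$

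\begin{lemma}\label{le:near2}
Assume $(\mathbf{H2.1})$ with $C^1$ coefficients, and well-posedness in $L^2$ with constant $M$. There are $\varepsilon>0$ and $M'$, depending only on $M,L,T$ and the dimensions, such that the system is well-posed in $L^q$ with constant $M'$ for $|q-2|\le\varepsilon$.
\end{lemma}

\noindent\textbf{Proof}: The complexified spaces $\cD_q$ form a complex interpolation scale. Indeed, It\^o's representation identifies the $\varsigma$-entries with a complemented subspace of $L^q$, and the optional projection, which is bounded on $L^q(\Omega;L^1(\dd s))$, handles the drifts. Lemmas \ref{le:lin} and \ref{le:shn}, applied to $(\cD_{3/2},\cD_3)$, show that all $\cA'(\bg)$, $\bg\in\cD_2$, have uniformly bounded inverses on $\cD_q$ for $q$ near $2$. These inverses are consistent because the spaces are nested.

Integrate the derivative of $\cA^{-1}$ along a segment in $\cD_2$. Since $\|\cdot\|_q$ is convex and lower semicontinuous on $\cD_2$, we get
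$$\|\cA^{-1}(\bh_1)-\cA^{-1}(\bh_0)\|_q\le M'\|\bh_1-\bh_0\|_q,\qquad\bh_0,\bh_1\in\cD_2\cap\cD_q.$$
For $q>2$, the choice $\bh_0=\cA(0)$ shows that $\cA^{-1}$ preserves $\cD_q$. For $q<2$, the estimate and the surjectivity extend by density. $\qquad\Box$

\subsection{From integrability to smoothness}

If the first variation lies in $L^p$, the variation of order $j$ can only be expected in $L^{p/j}$. The number of derivatives should therefore be the ratio of the largest to the smallest exponent of well-posedness. The next lemma lets us prove this without using any moment of order above $p$.

\begin{lemma}\label{le:taylor}
Let $\phi\in\cC^r$, let $a_0,\dots,a_\nu$ be vectors, and put $\rho_j=\max_{1\le i\le j}|a_i|^{1/i}$. Write the coefficient of $\varepsilon^j$ in the Taylor expansion of $\phi(\sum_{i=0}^\nu\varepsilon^ia_i)$ as $\partial\phi(a_0)a_j+P_j$. Then $P_1=0$. For $2\le j\le\nu$, the term $P_j$ depends only on $a_0,\dots,a_{j-1}$, and $|P_j|\le C\rho_{j-1}^j$. For all real $\varepsilon$,
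\begin{equation}\label{rem}
\Big|\phi\Big(\sum_{i=0}^\nu\varepsilon^ia_i\Big)-\phi(a_0)-\sum_{j=1}^\nu\varepsilon^j\big(\partial\phi(a_0)a_j+P_j\big)\Big|\le C\min\{|\varepsilon\rho_\nu|^r,|\varepsilon\rho_\nu|^\nu\}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: $P_j$ is a linear combination of terms $\partial^l\phi(a_0)[a_{i_1},\dots,a_{i_l}]$ with $l\ge2$ and $i_1+\dots+i_l=j$. This gives the first assertions. If $|\varepsilon\rho_\nu|\le1$, the Taylor remainder of $\phi$ is $O(|\varepsilon\rho_\nu|^r)$ and the discarded monomials are $O(|\varepsilon\rho_\nu|^{\nu+1})$. If $|\varepsilon\rho_\nu|>1$, the increment of the Lipschitz map $\phi$ and each term of the sum over $j$ are $O(|\varepsilon\rho_\nu|^\nu)$. $\qquad\Box$

\begin{proposition}\label{pr:ratio}
Assume $(\mathbf{H2.1})$ and $(\mathbf{H2.2})_r$. Let $q_0>1$ and $p=rq_0$. If the system is well-posed on $[t,T]$ in $L^q$ with constant $M$ for all $q\in[q_0,p]$, then $u(t,x)=Y^{t,x}_t$ is uniformly $\cC^r$. The bound depends only on $r,q_0,M,T$, the dimensions and the constants in the assumptions.
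\end{proposition}

\noindent\textbf{Proof}: Fix $x$ and a unit vector $e$. Let $\bg_0=\cA^{-1}(x,0,0,0,0)\in\cD_p$. Define $\bg_j$ and $\Theta^j=\cS\bg_j$ for $1\le j\le\nu$ by
\begin{equation}\label{var}
\cA'(\bg_0)\bg_1=(e,0,0,0,0),\qquad \cA'(\bg_0)\bg_j=\mathbf{P}_j\quad(j\ge2).
\end{equation}
Here $\mathbf P_j$ has first entry $0$, and its other entries are the terms $P_j$ of Lemma \ref{le:taylor} for $b,\sigma,f,\Phi$, with $a_i=\Theta^i$ and $\Theta^0=\cS\bg_0$.

Terms with $j\ge2$ occur only when $r>2$, and then they do not involve any $Z^i$. Put $\rho_j=\max_{1\le i\le j}\sup_s|(X^i_s,Y^i_s)|^{1/i}$. Then $\|\mathbf P_j\|_{p/j,t}\le C(E_t\rho_{j-1}^p)^{j/p}$. Since $p/j\in[q_0,p]$, Lemma \ref{le:lin} shows by induction that (\ref{var}) is solvable, with
$$\|\bg_j\|_{p/j,t}\le C,\qquad E_t\rho_j^p\le C.$$

Let $\bg^\varepsilon=\sum_{j=0}^\nu\varepsilon^j\bg_j\in\cD_{q_0}$. By (\ref{var}),
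$$\cA(\bg^\varepsilon)=(x+\varepsilon e,0,0,0,0)-\mathbf E^\varepsilon,$$
where the entries of $\mathbf E^\varepsilon$ are the remainders estimated in (\ref{rem}). Terms linear in $z$ leave no remainder. So these entries are bounded by $C|\varepsilon\rho_\nu|^r$, except for $b$ and $f$ when $r<2$. In that case they are bounded by $C|\varepsilon\Theta^1_s|^r$, and
$$\int_t^T|\Theta^1_s|^r\dd s\le C\Big(\int_t^T|\Theta^1_s|^2\dd s\Big)^{r/2}.$$
As $rq_0=p$, in both cases $\|\mathbf E^\varepsilon\|_{q_0,t}\le C|\varepsilon|^r$. Well-posedness in $L^{q_0}$ now gives
$$\Big|u(t,x+\varepsilon e)-\sum_{j=0}^\nu\varepsilon^jY^j_t\Big|\le C|\varepsilon|^r\quad\text{a.s.}$$
A difference of order $\nu+1$ in $\varepsilon$ annihilates the polynomial. Hence $|\Delta_h^{\nu+1}u(t,x)|\le C|h|^r$ a.s.\ for each $x$ and $h$, and by continuity for all $x$ and $h$ at once. Lemma \ref{le:diff} concludes the proof. $\qquad\Box$

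\begin{theorem}\label{th:reg}
Assume $(\mathbf{H2.1})$ and $(\mathbf{H2.2})_r$, and let $u$ be a decoupling field on $[0,T]$ with constant $\ell$. If
$$r\,\ell L_\sigma<1,$$
then $u(t,\cdot)\in\cC^r$ a.s.\ for every $t$, with a deterministic bound independent of $t$.
\end{theorem}

\noindent\textbf{Proof}: Take $\delta$ from Lemma \ref{le:short} and a partition $(t_i)$ of $[0,T]$ of mesh at most $\delta$. Suppose that $u(t_{i+1},\cdot)$ is uniformly $\cC^r$, as it is when $t_{i+1}=T$. For $t\in[t_i,t_{i+1}]$, consider the system on $[t,t_{i+1}]$ with terminal function $u(t_{i+1},\cdot)$. It is well-posed in $L^q$ for $q\in[1+1/r,1+r]$. This range contains $2$, so the solution starting at $x$ has $Y_t=u(t,x)$. Since $1+r=r(1+1/r)$, Proposition \ref{pr:ratio} shows that $u(t,\cdot)$ is uniformly $\cC^r$. Backward induction on $i$ finishes the proof. $\qquad\Box$

\begin{theorem}\label{th:L2}
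Assume $(\mathbf{H2.1})$, with no restriction on $L_\sigma$, and $(\mathbf{H2.2})_r$ for some $r>1$. If (\ref{fbsde}) is well-posed in $L^2$ on every $[t,T]$ with a common constant, then its decoupling field is uniformly $\cC^{r'}$ for some $r'>1$.
\end{theorem}

\noindent\textbf{Proof}: Take $\varepsilon<1$ from Lemma \ref{le:near2} and $1<r'<\min\{r,1+\varepsilon/2\}$. Apply Proposition \ref{pr:ratio} with $q_0=2$ and $r'$ in place of $r$. $\qquad\Box$

\begin{remark}
Our notion of $L^2$ well-posedness includes source terms, so it asks for more than the initial value estimates assumed in \cite{MY}. The contraction and continuation methods provide it.
\end{remark}

\section{Linear convex optimal control problem}\label{sec:3}

Let $d=1$. Consider the state equation
$$\dd X_s=(A_sX_s+B_sv_s+\beta_s)\dd s+(C_sX_s+D_sv_s+\varsigma_s)\dd W_s,\qquad X_t=x,$$
with square integrable progressively measurable controls $v$, and the value function
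$$V(t,x)=\operatorname*{ess\,inf}_vE_t\Big[\int_t^T\Big(Q(s,X_s)+\tfrac12\langle R_sv_s,v_s\rangle\Big)\dd s+H(X_T)\Big].$$

\begin{description}
\item[$(\mathbf{H3.1})_r$] $A,B,C,D,\beta,\varsigma,R$ are bounded and progressively measurable, and $R$ is symmetric and uniformly positive definite. The progressively measurable cost $Q$ and the $\cF_T$-measurable cost $H$ are convex in $x$. They and their gradients are bounded at $x=0$, and $\nabla Q,\nabla H$ are uniformly $\cC^r$.
\item[$(\mathbf{H3.2})$] For some $K>1$, the matrix $\Lambda=DR^{-1}D^\top$ satisfies $K^{-1}I\le\Lambda\le KI$.
\end{description}
Multiplying the cost by a constant rescales $\Lambda$, so only the ratio $K^2$ of its two bounds matters. We do not assume that $D$ is small.

The Hamiltonian system consists of the state equation and
\begin{equation}\label{ham}
\left\{
\begin{array}{l}
\dd Y_s=-\big(A_s^\top Y_s+C_s^\top Z_s+\nabla Q(s,X_s)\big)\dd s+Z_s\dd W_s,\qquad Y_T=\nabla H(X_T),\\
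v_s=-R_s^{-1}(B_s^\top Y_s+D_s^\top Z_s).
\end{array}\right.
\end{equation}

\begin{lemma}\label{le:ham}
Under $(\mathbf{H3.1})_r$, the Hamiltonian system is well-posed in $L^2$ on every $[t,T]$ with a common constant. The function $V(t,\cdot)$ is convex, and its gradient is the decoupling field $u(t,\cdot)$.
\end{lemma}

\noindent\textbf{Proof}: This is the monotonicity argument of \cite{HP,PW}. For two solutions with sources, It\^o's formula for $\langle\hat X,\hat Y\rangle$ and convexity give $\|\hat v\|^2\le C\|\hat\bh\|_2\|\hat\Theta\|_2$, where $\|\hat v\|^2=E\int_t^T|\hat v|^2\dd s$. The standard SDE and BSDE estimates give $\|\hat\Theta\|_2\le C(\|\hat v\|+\|\hat\bh\|_2)$. Hence $\|\hat\Theta\|_2\le C\|\hat\bh\|_2$. This holds uniformly for the costs $(\lambda Q,\lambda H)$, $0\le\lambda\le1$, and for $\lambda=0$ the backward equation does not involve $X$. Continuation in $\lambda$ gives well-posedness.

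Let $(X,Y,Z,v)$ start at $x$, and let $X'$ be any controlled state starting at $x'$. By convexity and It\^o's formula for $\langle X'-X,Y\rangle$, the conditional cost of $X'$ exceeds that of $X$ by at least $\langle u(t,x),x'-x\rangle$. So $v$ is optimal and $V(t,x')\ge V(t,x)+\langle u(t,x),x'-x\rangle$. Since $u(t,\cdot)$ is Lipschitz, the claim follows. $\qquad\Box$

\begin{theorem}\label{th:control}
Under $(\mathbf{H3.1})_r$, the gradient $\nabla V$ is uniformly $\cC^{r'}$ for some $r'>1$. If also $(\mathbf{H3.2})$ holds and
$$r+1<\frac{2K}{K-1},$$
then $\nabla V$ is uniformly $\cC^r$, so that $V(t,\cdot)$ is of class $C^{r+1}$.
\end{theorem}

\noindent\textbf{Proof}: The first assertion follows from Lemma \ref{le:ham} and Theorem \ref{th:L2}. For the second, put $\tilde X=X+Y$ and $\tilde Y=Y-X$. If $\tilde Z$ is the martingale integrand of $\tilde Y$, then
$$Z=(I+\Lambda)^{-1}\big(\tilde Z+CX-DR^{-1}B^\top Y+\varsigma\big),$$
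and the diffusion of $\tilde X$ is $2Z-\tilde Z$. So $(\tilde X,\tilde Y,\tilde Z)$ solves a system satisfying $(\mathbf{H2.1})$ and $(\mathbf{H2.2})_r$, with terminal function $(\nabla H-\id)\circ(\nabla H+\id)^{-1}$. The coefficient of $\tilde Z$ in its diffusion is $(I-\Lambda)(I+\Lambda)^{-1}$, whose norm is at most $(K-1)/(K+1)$.

Since $u=\nabla V$ is monotone, $\tilde u=(u-\id)\circ(u+\id)^{-1}$ is $1$-Lipschitz. It is a decoupling field of the new system, as one sees by starting (\ref{ham}) at $(u(t,\cdot)+\id)^{-1}(\tilde x)$. The condition on $r$ reads $r(K-1)/(K+1)<1$, so $\tilde u$ is uniformly $\cC^r$ by Theorem \ref{th:reg}. Finally, $u+\id$ is the inverse of the uniformly bi-Lipschitz map $(\id-\tilde u)/2$. $\qquad\Box$

\section{A special FBSDE with arbitrary decoupling fields}\label{sec:4}

Let $m=n$, $d=1$ and $t_j=T(1-2^{-j})$. Put $D_s=(-1)^j$ on $[t_j,t_{j+1})$, and consider
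\begin{equation}\label{model}
\dd X_s=D_sZ_s\dd W_s,\qquad \dd Y_s=Z_s\dd W_s,\qquad Y_T=\Phi(X_T).
\end{equation}
Here $L_\sigma=1$. By Lemma \ref{le:short}, the system is well-posed in $L^2$ for every terminal function as in $(\mathbf{H2.1})$ with $\Lip\,\Phi\le k<1$. The following example suggests the construction.

\begin{example}
Replace $D$ by $1$, so that $X-Y$ is constant and $X+Y$ is a martingale. If the graph of $\Phi$ is $\{x+y=\phi(\omega,x-y)\}$, then the graph of $u(0,\cdot)$ is $\{x+y=(E\phi)(x-y)\}$. With $D=-1$, it is the inverse map $\phi^{-1}$ that is averaged. Each of these two operations preserves smoothness. System (\ref{model}) alternates them infinitely often.
\end{example}

Fix $0<k<1$, and put $K=(1+k)/(1-k)$ and $\mu=(1+k^2)/(1-k^2)$. Call $\psi:\R^n\to\R^n$ \emph{admissible} if its increments satisfy
\begin{equation}\label{adm}
|\hat\psi-\hat c|\le k|\hat\psi+\hat c|,\qquad\text{where }\hat c=c-c',\quad\hat\psi=\psi(c)-\psi(c').
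\end{equation}
Squaring shows that (\ref{adm}) is equivalent to $|\hat\psi-\mu\hat c|\le\sqrt{\mu^2-1}\,|\hat c|$. So admissible maps form a convex set of uniformly bi-Lipschitz bijections. By the symmetry of (\ref{adm}), this set is closed under inversion.

A $C^1$ map is admissible exactly when its Jacobian lies in the operator norm ball $\mathcal K$ with center $\mu I$ and radius $\sqrt{\mu^2-1}$. The interior of $\mathcal K$ contains $aI$ for $1/K<a<K$. For admissible $\psi$, the set $\{x+y=\psi(x-y)\}$ is the graph of the $k$-Lipschitz map
$$\psi^\sharp=\tfrac12(\psi-\id)\circ\big(\tfrac12(\psi+\id)\big)^{-1},\qquad\text{and}\qquad(\psi^{-1})^\sharp=-\psi^\sharp.$$

\begin{lemma}\label{le:tree}
Let $\psi_0\in\cC^{r_0}$ with $r_0>1/k$, and let $\partial\psi_0$ take values in a compact subset of the interior of $\mathcal K$. There are admissible maps $\phi_j,\psi_{j+1}$ and numbers $\theta_j\in(0,1)$, $j\ge0$, with $\theta_1=\theta_2=\cdots$, such that
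\begin{equation}\label{rec}
\psi_j=(1-\theta_j)\phi_j+\theta_j\psi_{j+1}^{-1},\qquad j\ge0.
\end{equation}
The family $(\phi_j)$ is uniformly analytic and the values $\psi_j(0)$ are bounded. If $\partial\psi_0$ is symmetric, so are all the $\partial\phi_j$.
\end{lemma}

\noindent\textbf{Proof}: \emph{Step 1: a linear fixed point.} Choose $r=\nu+\alpha\in(1/k,r_0)$. Since $2/(1-1/K)=1+1/k$, there is $\kappa\in(1/K,1)$ with $r+1>2/(1-\kappa)$. For $\gamma\in(\kappa,1)$, put
$$\theta=\frac{\gamma-\kappa}{\gamma^{-1}-\kappa}\in(0,1),\qquad\text{so that}\qquad\gamma=(1-\theta)\kappa+\theta\gamma^{-1}.$$
Thus $\psi_j=\gamma\,\id$ and $\phi_j=\kappa\,\id$ solve (\ref{rec}) with $\theta_j=\theta$. As $\gamma\uparrow1$, we have $\log\theta/\log\gamma\to2/(1-\kappa)$. We can therefore fix $\gamma$ with
\begin{equation}\label{lam}
\lambda:=\gamma^{r+1}/\theta<1.
\end{equation}

\emph{Step 2: the top seminorm contracts.} For bounded $g\in\cC^r$, put $\|g\|=\sup|g|+[\partial^\nu g]_\alpha$. By interpolation, this norm controls all derivatives up to order $\nu$. For small $\|g\|$, the map $\chi=\gamma^{-1}\id+g/\theta$ is admissible. Write $\chi^{-1}=\gamma\,\id+\cR g$. Then
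$$\cR g=-\frac\gamma\theta\;g\circ\chi^{-1}.$$
Since $\chi^{-1}$ is bounded in $\cC^r$, this gives $\|\cR g\|\le C\|g\|$.

By the chain rule, $\partial^\nu(g\circ\chi^{-1})$ equals $\gamma^\nu(\partial^\nu g)\circ\chi^{-1}$ plus terms that contain both a derivative of $g$ and a derivative of $\cR g$, of orders at most $\nu$. The $\alpha$-H\"older seminorm of those terms is $O(\|g\|^2)$. Also $\Lip\,\chi^{-1}\le\gamma+C\|g\|$. Consequently,
\begin{equation}\label{contr}
\sup|\cR g|\le\frac\gamma\theta\sup|g|,\qquad[\partial^\nu\cR g]_\alpha\le\lambda[\partial^\nu g]_\alpha+C\|g\|^2.
\end{equation}

\emph{Step 3: removing low frequencies.} The supremum norm may grow under $\cR$. We control it by moving the low frequencies of $g$ into $\phi_j$. Take an even Schwartz function whose Fourier transform is real, compactly supported and equal to $1$ near $0$. Let $S_\delta$ be convolution with its rescaling to length $\delta$. Since $S_\delta$ preserves polynomials, Taylor's formula gives, with $C_0$ independent of $\delta$,
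$$\sup|g-S_\delta g|\le C_0\delta^r[\partial^\nu g]_\alpha,\qquad[\partial^\nu(g-S_\delta g)]_\alpha\le C_0[\partial^\nu g]_\alpha.$$
By (\ref{lam}) we can choose $N$ with $C_0\lambda^N\le1/4$. Then choose $\delta$ with $C_0\delta^r(\gamma/\theta)^N\le1/4$. Applying (\ref{contr}) $N$ times gives $\varepsilon_0>0$ such that
\begin{equation}\label{block}
\|\cR^N(g-S_\delta g)\|\le\tfrac12\|g\|+C\|g\|^2\le\|g\|\qquad\text{whenever }\|g\|\le\varepsilon_0.
\end{equation}

Let $\|g_1\|\le\varepsilon_0$. For $j\ge1$, put $m_j=S_\delta g_j$ if $N$ divides $j-1$, and $m_j=0$ otherwise. Define
$$g_{j+1}=\cR(g_j-m_j),\qquad\psi_j=\gamma\,\id+g_j,\qquad\phi_j=\kappa\,\id+\frac{m_j}{1-\theta},\qquad\theta_j=\theta.$$
By (\ref{block}), $\|g_j\|+\|m_j\|\le C\varepsilon_0$ for all $j$. If $\varepsilon_0$ is small enough, all these maps $\psi_j,\phi_j$ are therefore admissible. Since $\psi_{j+1}^{-1}=\gamma^{-1}\id+(g_j-m_j)/\theta$, relation (\ref{rec}) holds for $j\ge1$.

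\emph{Step 4: the first splitting.} Fix $\theta_0>0$ so small that $(\partial\psi_0-\theta_0\gamma^{-1}I)/(1-\theta_0)$ stays in a compact subset of the interior of $\mathcal K$. Since $r<r_0$, interpolation gives $\|\psi_0-S_{\delta_0}\psi_0\|\le C\delta_0^{r_0-r}$ for $\delta_0\le1$. Put
$$\phi_0=\frac{S_{\delta_0}\psi_0-\theta_0\gamma^{-1}\id}{1-\theta_0},\qquad g_1=\cR\Big(\frac{\theta}{\theta_0}(\psi_0-S_{\delta_0}\psi_0)\Big).$$
For small $\delta_0$, the map $\phi_0$ is admissible and $\|g_1\|\le\varepsilon_0$. Moreover $\psi_1^{-1}=\gamma^{-1}\id+(\psi_0-S_{\delta_0}\psi_0)/\theta_0$, so (\ref{rec}) holds for $j=0$.

The maps $\partial\phi_j$ are uniformly bounded, with Fourier transforms supported in one compact set. Bernstein's inequality gives $|\partial^i\phi_j|\le C^i$ for $i\ge1$. The values $\phi_j(0)$ and $\psi_j(0)$ are bounded by construction. Finally, linear combinations, convolution and inversion preserve symmetry of Jacobians. $\qquad\Box$

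\begin{theorem}\label{th:flex}
Let $T>0$, $0<k<1$ and $r>1/k$. Let $w:\R^n\to\R^n$ be any map in $\cC^r$ with $\Lip\,w<k$. There is a uniformly analytic, $k$-Lipschitz, $\cF_T$-measurable terminal function $\Phi$ such that (\ref{model}) has a decoupling field $u$ with constant $k$ and
$$u(0,\cdot)=w.$$
If $w$ is a gradient, then so is $\Phi$.
\end{theorem}

\noindent\textbf{Proof}: The map $\psi_0=(\id+w)\circ(\id-w)^{-1}$ lies in $\cC^r$ and satisfies $\psi_0^\sharp=w$. It obeys (\ref{adm}) with $\Lip\,w$ in place of $k$, so Lemma \ref{le:tree} applies.

Choose events $A_j$, measurable with respect to $W_{t_{j+1}}-W_{t_j}$, with $\PP(A_j)=\theta_j$. Let $J$ be the first $j$ for which $A_j$ fails. It is a.s.\ finite. Define
$$\Phi=(-1)^J\phi_J^\sharp.$$
This map is $k$-Lipschitz and uniformly analytic, and its Jacobian is symmetric if that of $w$ is. For $s\in[t_j,t_{j+1}]$, put $\pi_s=\PP(A_j\mid\cF_s)$ and
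$$\Psi_s=(1-\pi_s)\phi_j+\pi_s\psi_{j+1}^{-1},\qquad
u(s,\cdot)=\begin{cases}(-1)^j\Psi_s^\sharp&\text{on }\{J\ge j\},\\ \Phi&\text{on }\{J<j\}.\end{cases}$$
Set also $u(T,\cdot)=\Phi$. By (\ref{rec}), $\Psi_s$ starts at $\psi_j$. It ends at $\psi_{j+1}^{-1}$ on $A_j$ and at $\phi_j$ off $A_j$. Since $(\psi^{-1})^\sharp=-\psi^\sharp$, the definitions of $u$ on adjacent intervals agree. Each $\Psi_s$ is admissible by convexity. Thus $u$ is adapted, $k$-Lipschitz and bounded at $0$, and $u(0,\cdot)=w$.

Fix $t<T$ and $x$, and start from $(X_t,Y_t)=(x,u(t,x))$. On $[t_j\vee t,t_{j+1}]$ proceed as follows. On $\{J<j\}$, keep $(X,Y)$ constant. On $\{J\ge j\}$, keep $c=X-(-1)^jY$ constant and set
$$X_s+(-1)^jY_s=\Psi_s(c).$$
The right side is a bounded martingale, because it is affine in $\pi_s$. So $X$ and $Y$ are continuous martingales on $[t,T)$, bounded on each $[t,t_j]$. They satisfy $\dd X=D\,\dd Y$ and $Y_s=u(s,X_s)$. They are constant after time $t_{J+1}\vee t$, so they extend to time $T$ with $Y_T=\Phi(X_T)$.

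It remains to check integrability. The two martingales have the same quadratic variation. Hence, for $t_j\ge t$,
$$E|X_{t_j}|^2-|x|^2=E|Y_{t_j}|^2-E|Y_t|^2\le E\big(k|X_{t_j}|+C\big)^2.$$
As $k<1$, both martingales are bounded in $L^2$. So we have an $L^2$-solution, and $u$ is a decoupling field. $\qquad\Box$

\begin{remark}
If $d=2$, the equation can be given constant coefficients: $\dd X=Z^1\dd W^1-Z^2\dd W^2$ and $\dd Y=Z^1\dd W^1+Z^2\dd W^2$. It suffices to generate $A_j$ by $W^1$ for even $j$ and by $W^2$ for odd $j$.
\end{remark}

\begin{corollary}\label{co:half}
If $k<1/2$, every decoupling field with $\ell L_\sigma\le k$ of a system satisfying $(\mathbf{H2.1})$ and $(\mathbf{H2.2})_r$ for some $r>2$ is of class $C^2$ in $x$. If $1/2<k<1$, then on every time horizon there is a scalar system (\ref{model}) with a uniformly analytic, $k$-Lipschitz terminal function for which $u(0,\cdot)$ is nowhere twice differentiable.
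\end{corollary}

\noindent\textbf{Proof}: The first part follows from Theorem \ref{th:reg}. For the second, apply Theorem \ref{th:flex} to a small multiple of $\sum_{j\ge0}2^{-jr}\sin(2^jx)$ with $1/k<r<2$. Its derivative is a nowhere differentiable Weierstrass function. $\qquad\Box$

\medskip
The exponent in Theorem \ref{th:control} is sharp in the same strong sense.

\begin{corollary}\label{co:control}
Let $K>1$ and $r+1>2K/(K-1)$. Let $V_0:\R^n\to\R$ be uniformly convex with $\nabla V_0\in\cC^r$. Consider the problem of Section \ref{sec:3} with $\dd X=v\,\dd W$, $Q=0$ and $R_s=K^{(-1)^j}I$ on $[t_j,t_{j+1})$. There is a convex random terminal cost $H$, bounded at $0$ and with uniformly analytic gradient, for which $V(0,\cdot)=V_0$.
\end{corollary}

\noindent\textbf{Proof}: Put $k=(K-1)/(K+1)$, so that $r>1/k$, and use the coordinates $x'=kx-y$, $y'=kx+y$. The graph of a gradient map $F$ with $\Lip\,F<k$ becomes the graph of $(k\,\id+F)\circ(k\,\id-F)^{-1}$. This is the gradient of a uniformly convex function with bounded Hessian, and every such gradient arises in this way.

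So $\nabla V_0$ corresponds to a gradient $w\in\cC^r$ with $\Lip\,w<k$. Apply Theorem \ref{th:flex} with a constant $k_1$ satisfying $\max\{\Lip\,w,1/r\}<k_1<k$. The resulting $\Phi$ corresponds to a uniformly analytic gradient $\nabla H$, with $H$ convex and $H(0)=0$.

The relation $\dd Y=\pm\dd X$ becomes $\dd Y'=-K^{\pm1}\dd X'$. Hence solutions of (\ref{model}) become solutions of the Hamiltonian system, and Lemma \ref{le:ham} gives $\nabla V(0,\cdot)=\nabla V_0$. Adding a constant to $H$ gives $V(0,\cdot)=V_0$. $\qquad\Box$

\section{Extensions of the main results}\label{sec:5}

We first reach the critical order for a class of systems that contains (\ref{model}).

\begin{theorem}\label{th:end}
Assume $(\mathbf{H2.1})$ with $b=f=0$, $\sigma=D_sz$ and $L_\sigma\le1$. Let $\Phi$ be $k$-Lipschitz, where $0<k<1$ and $1/k$ is not an integer. If $\Phi$ is uniformly $\cC^r$ for some $r>1/k$, then $u(0,x)=Y_0^{0,x}$ belongs to $\cC^{1/k}$.
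\end{theorem}

\noindent\textbf{Proof}: Put $p=1+1/k$ and $p'=1+k$. We may assume that $\nu<1/k<r<\nu+1$. For an $\cF_T$-measurable matrix $\Pi$ of norm at most $k$, consider
\begin{equation}\label{linear}
\dd X=DZ\,\dd W,\qquad\dd Y=Z\,\dd W,\qquad X_0=\xi,\qquad Y_T=\Pi X_T+\eta.
\end{equation}
By Lemma \ref{le:short}, this system and the nonlinear one are well-posed in $L^q$ for $p'<q<p$. By Marcinkiewicz interpolation, for $\xi=0$ the map $\eta\mapsto X_T$ is also bounded on $L^{q,\infty}$ in that range.

\emph{Step 1: a weak type estimate.} We claim that $\|X_T\|_{L^{p,\infty}}\le C|\xi|$ when $\eta=0$. For a stopping time $\tau$, we have $E_\tau|X_T-X_\tau|^2\le k^2E_\tau|X_T|^2-|Y_\tau|^2$, that is,
\begin{equation}\label{cone}
(1-k^2)E_\tau|X_T-X_\tau|^2\le k^2|X_\tau|^2-|Y_\tau|^2.
\end{equation}
In particular $|Y|\le k|X|$, and $X$ stays at $0$ once it gets there.

Burkholder's function $U(x,y)=(|x|-(p-1)|y|)(|x|+|y|)^{p-1}$ is nonnegative on this cone. It is $C^2$ on $\{x\ne0\}$, and there its second derivative in a direction $(h,h')$ is at most $p(p-1)(|x|+|y|)^{p-2}(|h|^2-|h'|^2)$; see \cite{B91}. For $\lambda>|\xi|>0$, let $\tau$ be the exit time of $X$ from $\{0<|x|<\lambda\}$, capped at $T$. It\^o's formula gives $EU(X_\tau,Y_\tau)\le C|\xi|^p$. On $\{|X_\tau|=\lambda\}$, the right side of (\ref{cone}) is at most $C\lambda^{2-p}U(X_\tau,Y_\tau)$. Therefore
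$$\PP(|X_T|>2\lambda)\le\lambda^{-2}E\big[\mathbf 1_{\{|X_\tau|=\lambda\}}|X_T-X_\tau|^2\big]\le C|\xi|^p\lambda^{-p},$$
which proves the claim.

\emph{Step 2: duality.} Let $\xi=0$ and $\eta\in L^q$ with $p'<q<p$, and let $e'\in\R^m$ be a unit vector. Let $(\bar X,\bar Y)$ solve (\ref{linear}) with $(D^*,\Pi^\top,e',0)$ in place of $(D,\Pi,\xi,\eta)$. It is an $L^{q/(q-1)}$-solution. The process $\langle Y,\bar X\rangle-\langle X,\bar Y\rangle$ is therefore a martingale, and
\begin{equation}\label{dual}
\langle Y_0,e'\rangle=E\langle\eta,\bar X_T\rangle,\qquad\|\bar X_T\|_{L^{p,\infty}}\le C.
\end{equation}

\emph{Step 3: the expansion.} Define the variations $\Theta^j$ by (\ref{var}). They solve (\ref{linear}) with $\Pi=\partial\Phi(X_T^0)$. Step 1 bounds $X^1_T$ in $L^{p,\infty}$. For $2\le j\le\nu$ we have $p'<p/j<p$, so by induction $X_T^j$ is bounded in $L^{p/j,\infty}$. Hence $\rho=\max_{1\le j\le\nu}|X_T^j|^{1/j}$ is bounded in $L^{p,\infty}$.

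For $\varepsilon>0$, the difference between the solution starting at $x+\varepsilon e$ and $\sum_{j=0}^\nu\varepsilon^j\Theta^j$ is an $L^q$-solution of (\ref{linear}) for $p'<q<p/\nu$. Here $\xi=0$, the matrix $\Pi$ is an average of $\partial\Phi$, and (\ref{rem}) gives $|\eta|\le C\min\{(\varepsilon\rho)^r,(\varepsilon\rho)^\nu\}$. By (\ref{dual}) and the Hardy--Littlewood rearrangement inequality,
$$\Big|u(0,x+\varepsilon e)-\sum_{j=0}^\nu\varepsilon^jY_0^j\Big|\le C\int_0^\infty s^{-1/p}\min\big\{(\varepsilon s^{-1/p})^r,(\varepsilon s^{-1/p})^\nu\big\}\,\dd s=C'\varepsilon^{p-1}.$$
The integral converges because $\nu+1<p<r+1$. Since $p-1=1/k$, Lemma \ref{le:diff} gives the result. $\qquad\Box$

\medskip
Next we show that affinity in $z$ is needed. Let $\phi:\R\to\R$ be smooth and non-affine, with bounded derivatives of all positive orders. For $d=1$ and a bounded $\cF_T$-measurable scalar $\eta$, consider the two triangular systems
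\begin{gather}
\dd X^1=0,\qquad\dd X^2=\phi(Z^1)\dd W,\qquad\dd Y=Z\,\dd W,\qquad Y_T=\eta X_T\in\R^2,\label{tri1}\\
\dd X=0,\quad\dd Y^1=Z^1\dd W,\quad\dd Y^2=-\phi(Z^1)\dd s+Z^2\dd W,\quad Y_T=(\eta X_T,0).\label{tri2}
\end{gather}

\begin{theorem}\label{th:nonaff}
For every such $\phi$, every modulus of continuity $\varpi$ and every $\varepsilon\in(0,1)$, there is $\eta$ with $|\eta|\le\varepsilon$ for which (\ref{tri1}) has a decoupling field with constant $C\varepsilon$ and $\partial u(0,\cdot)$ does not have modulus $O(\varpi)$ at the origin. The same holds for (\ref{tri2}) with $\partial^2u(0,\cdot)$ in place of $\partial u(0,\cdot)$. Here $C$ depends only on $\phi$ and $T$.
\end{theorem}

\noindent\textbf{Proof}: Let $\eta=\int_0^T\zeta\,\dd W$ with $|\eta|\le\varepsilon$, so that $E_t\int_t^T\zeta^2\dd s\le\varepsilon^2$. In both systems $u^1(t,x)=x_1E_t\eta$ and $Z^1=x_1\zeta$. The second components are, respectively,
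$$u^2(t,x)=x_2E_t\eta+E_t\int_t^T\zeta_s\phi(x_1\zeta_s)\dd s,\qquad u^2(t,x)=E_t\int_t^T\phi(x_1\zeta_s)\dd s.$$
This gives the Lipschitz bounds. At time $0$, the first derivative in $x_1$ for (\ref{tri1}) and the second for (\ref{tri2}) equal
$$F(x_1)=E\int_0^T\zeta_s^2\,\chi(x_1\zeta_s)\dd s,$$
with $\chi=\phi'$ and $\chi=\phi''$, respectively. In both cases $\chi$ is bounded, Lipschitz and nonconstant. Pick $z$ with $c=|\chi(z)-\chi(0)|>0$.

Choose $a_j>0$ with $\sum a_j\le\varepsilon^2/2$ and $2\sup|\chi|\sum_{i>j}a_i\le ca_j/8$. Then choose $\lambda_j\uparrow\infty$ so fast that
$$\sum_j\frac{a_j}{\lambda_j^2}\le T,\qquad|z|\,\Lip\,\chi\sum_{i<j}\frac{a_i\lambda_i}{\lambda_j}\le\frac{ca_j}8,\qquad\varpi\Big(\frac{|z|}{\lambda_j}\Big)\le\frac{a_j}j.$$
Let $h=\lambda_j$ on disjoint subintervals of $[0,T]$ of lengths $a_j/\lambda_j^2$, and $h=0$ elsewhere. Let $\tau$ be the exit time of $\int_0^\cdot h\,\dd W$ from $(-\varepsilon,\varepsilon)$, and put $\zeta_s=h_s\mathbf 1_{\{s<\tau\}}$. Then $|\eta|\le\varepsilon$, and Doob's inequality gives $\PP(\tau\ge T)\ge1/2$. Hence $F(x_1)=\sum_jm_j\chi(\lambda_jx_1)$ with $a_j/2\le m_j\le a_j$. It follows that
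$$|F(z/\lambda_j)-F(0)|\ge\frac{ca_j}4\ge\frac{cj}4\,\varpi\Big(\frac{|z|}{\lambda_j}\Big),$$
which proves the theorem. $\qquad\Box$

\section{Conclusion}\label{sec:6}

Consider systems in arbitrary dimensions with smooth random coefficients, bounded derivatives and a decoupling field with $\ell L_\sigma\le k<1$. Theorems \ref{th:reg}, \ref{th:flex} and \ref{th:nonaff} identify the supremum of the H\"older orders that hold throughout such a class. It is $1/k$ when all coefficients are affine in $Z$, it is $\min\{2,1/k\}$ when only the diffusion is assumed affine, and it is $1$ in general. Above $1/k$, analytic data can produce any prescribed field with Lipschitz constant less than $k$. So the finite range of the $L^p$ estimates is matched by a real loss of derivatives, both for decoupling fields and for value functions.

We have not decided whether the order $1/k$ itself holds in the presence of drift terms, or what replaces it when $1/k$ is an integer.

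\end{document}
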